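# Shrinkage estimation for convex polyhedral cones: a proof by dilation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normal mean is to be estimated subject to linearly independent, homogeneous linear inequalities. Amirdjanova and Woodroofe (2004) showed that mean squared error is reduced by suitably shrinking three or more of the constrained coordinates of the maximum likelihood estimator. A short proof of their theorem is given, based on one linear change of variables and the inequality $e^x\geq 1+x$. The estimator is never differentiated, so the shrinkage function need not be continuous. Their result for an unknown, independently estimated variance follows as well, with a misprint corrected and one monotonicity condition removed.

*Keywords:* Change of variables; Dual bases; Maximum likelihood estimator; Mean squared error; Monotone regression; Target estimator

## 1. Introduction

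Suppose that $y\sim\mathrm{Normal}(\theta,\sigma^2I_n)$, where $\theta$ lies in a cone $\Omega$ defined by linearly independent inequalities. The maximum likelihood estimator $\tilde\theta$ is the point of $\Omega$ nearest to $y$. Amirdjanova and Woodroofe (2004) form a target $\tilde\theta^\circ$ by setting $\ell\geq3$ of the constrained coordinates of $\tilde\theta$ to zero, and prove that a suitable move from $\tilde\theta$ towards $\tilde\theta^\circ$ lowers the risk. In monotone regression, for instance, the target flattens the fit near an endpoint, where $\tilde\theta$ tends to spike.

Their proof uses the identity of Stein (1981). It requires almost differentiability of the estimator, a matrix representation of $\tilde\theta-\tilde\theta^\circ$, a gradient inequality for a smoothed count of dimensions, a divergence calculation, and a limit to remove the smoothing. Here all of these are replaced by one observation. The sample space splits into oblique orthants, and stretching $\tilde\theta-\tilde\theta^\circ$ by a factor $t$ maps each of them onto itself. If $s$ coordinates are stretched, then volume is multiplied by $t^s$ and $\|\tilde\theta-\tilde\theta^\circ\|^{-2}$ by $t^{-2}$. This produces the James–Stein constant $s-2$.

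The orthants are described in Section 2, the change of variables is made in Section 3, and the theorems are deduced in Section 4. Working one region at a time is an established method. See Bock (1982) for shrinkage towards a polyhedron, and Sengupta and Sen (1991) and Fourdrinier et al. (2006) for shrinkage of a projection; Kuriki and Takemura (2000) allow curved boundaries. The closest argument is the one sketched by Brandwein and Strawderman (2012, Lemma 5.1) for the positive orthant with target zero. It applies Stein's identity on each region, so it needs a smooth shrinkage function, a divergence calculation, and attention to the boundaries of the regions. None of these is needed below. Comparing an integral with its dilates is a classical device (Derrick, 1964), and Mikkelsen and Hansen (2018, Proposition 3.3) combine a change of scale with the Gauss–Green formula to compute degrees of freedom. The contribution here is to use a partial dilation in place of Stein's identity. The treatment of the variance estimator follows Baranchik (1970).

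## 2. Preliminaries

Let $\gamma_1,\ldots,\gamma_m\in\mathbb R^n$ be linearly independent, and let
$$\Omega=\{z\in\mathbb R^n:\langle\gamma_j,z\rangle\geq0\ \text{ for } j\leq m\}.$$
Adjoin an orthonormal basis $\gamma_{m+1},\ldots,\gamma_n$ of the orthogonal complement of their span. Let $\delta_1,\ldots,\delta_n$ be the dual basis, so that $\langle\gamma_i,\delta_j\rangle$ is $1$ for $i=j$ and $0$ otherwise. Then $z=\sum_jc_j\delta_j$ belongs to $\Omega$ exactly when $c_1,\ldots,c_m\geq0$. Write $\tilde\theta=\sum_j\tilde c_j\delta_j$, and partition $\mathbb R^n$ into the sets
$$B_a=\bigl\{y:\{j\leq m:\tilde c_j>0\}=a\bigr\},\qquad a\subseteq\{1,\ldots,m\}.$$

These sets have a well known description (Fraser and Massam, 1989; Meyer and Woodroofe, 2000), which takes only a few lines to derive. The convex function $c\mapsto\frac12\|z-y\|^2$ has partial derivatives $b_j=\langle z-y,\delta_j\rangle$, and $z-y=\sum_jb_j\gamma_j$ by duality. A feasible $c$ minimizes it if and only if $b_j\geq0$ for those $j\leq m$ with $c_j=0$, and $b_j=0$ for all other $j$. Hence $B_a$ consists precisely of the vectors
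$$y=\sum_{j\in a\text{ or }j>m}c_j\delta_j\;-\sum_{j\leq m,\ j\notin a}b_j\gamma_j,\qquad c_j>0\text{ for }j\in a,\quad b_j\geq0,\tag{1}$$
and the first sum is $\tilde\theta$. The $\delta_j$ in the first sum are orthogonal to the $\gamma_j$ in the second, so together they form a basis of $\mathbb R^n$. In this basis $B_a$ is a product of half-lines and lines.

## 3. The target estimator

Fix an integer $\ell$ with $3\leq\ell\leq m$. The target and the direction of shrinkage are
$$\tilde\theta^\circ=\sum_{j>\ell}\tilde c_j\delta_j\qquad\text{and}\qquad u=\tilde\theta-\tilde\theta^\circ=\sum_{j\leq\ell}\tilde c_j\delta_j.$$
By the orthogonality in (1),
$$\langle y-\tilde\theta,u\rangle=0.\tag{2}$$
Let $D$ be the number of positive coefficients among $\tilde c_1,\ldots,\tilde c_\ell$, and define
$$T_ty=y+(t-1)u(y),\qquad t>0.$$
On $B_a$ the count $D$ has a constant value $s$. There $T_t$ multiplies $s$ of the coordinates in (1) by $t$, namely the $c_j$ with $j\in a$ and $j\leq\ell$, and fixes the others. Thus *$T_t$ maps $B_a$ linearly onto itself with determinant $t^s$, and multiplies $\tilde c_1,\ldots,\tilde c_\ell$ and $u$ by $t$.*

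**Example** (*Monotone regression*). If $\langle\gamma_j,z\rangle=z_{j+1}-z_j$ for $j\leq m=n-1$, then $\tilde c_1,\ldots,\tilde c_m$ are the increments of the isotonic fit. The target sets the first $\ell$ of them to zero and preserves the average. The map $T_t$ multiplies those increments by $t$, leaving the later increments, the average, and the residuals unchanged.

Below, $E_\theta$ refers to $y\sim\mathrm{Normal}(\theta,I_n)$, and ratios with denominator $\|u\|^2$ are taken to be zero when $u=0$.

**Lemma.** *Let $k\geq0$ be a bounded measurable function of $y$ that vanishes when $D\leq2$ and satisfies $k(T_ty)\geq k(y)$ for all $t>1$. Put $w=k/\|u\|^2$. Then, for every $\theta\in\mathbb R^n$,*
$$E_\theta[w\langle y-\theta,u\rangle]\geq E_\theta[(D-2)w],$$
*and both expectations are finite.*

**Proof.** Each $k1_{B_a}$ satisfies the hypotheses, so by summation it may be assumed that $k$ vanishes off a single $B_a$, on which $D=s\geq3$. On that set $u$ agrees with a linear function of $y$ of rank $s$, which has a bounded density on its range. Since $\|x\|^{-2}$ is locally integrable in dimension $s\geq 3$, it follows that $E_\theta w<\infty$. The left side is then finite too, because $|w\langle y-\theta,u\rangle|\leq w+k\|y-\theta\|^2$.

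Let $p$ be the density of $y$, and let $t>1$. Changing variables, and then using $w(T_ty)\geq t^{-2}w(y)$, gives
$$\begin{aligned}
E_\theta w&=t^s\int_{B_a}w(T_ty)\,p(T_ty)\,dy\;\geq\;t^{s-2}\int_{B_a}w(y)\,p(T_ty)\,dy\\
&=E_\theta\Bigl[w\exp\Bigl\{(s-2)\log t-(t-1)\langle y-\theta,u\rangle-\tfrac12(t-1)^2\|u\|^2\Bigr\}\Bigr].
\end{aligned}$$
Apply $e^x\geq1+x$, cancel $E_\theta w$, and divide by $t-1$, to obtain
$$E_\theta[w\langle y-\theta,u\rangle]\geq(s-2)\frac{\log t}{t-1}\,E_\theta w-\frac{t-1}{2}\,E_\theta k.$$
Now let $t\downarrow1$. $\square$

## 4. Shrinkage estimation

*Known $\sigma^2$.* Take $\sigma^2=1$. Let $\psi(x)=3x^2-2x^3$ for $0\leq x\leq1$ and $\psi(x)=1$ for $x>1$. Put $D_0=D$ and
$$D_\varepsilon=\sum_{j\leq\ell}\psi(\tilde c_j/\varepsilon),\qquad\varepsilon>0.$$
Since $\psi$ is non-decreasing, $\psi(0)=0$, and $\psi\leq1$, one has $D_\varepsilon\leq D$ and $D_\varepsilon(T_ty)\geq D_\varepsilon(y)$ for all $\varepsilon\geq0$ and $t>1$. The estimators of Amirdjanova and Woodroofe are
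$$\hat\theta_\varepsilon=\tilde\theta^\circ+\Bigl[1-(D_\varepsilon-2)_+\frac{g(\|u\|^2)}{\|u\|^2}\Bigr]u.\tag{3}$$
The following is their main theorem, without their assumption that $g$ is absolutely continuous.

**Theorem 1.** *Let $3\leq\ell\leq m$ and $\varepsilon\geq0$. Suppose that $g:[0,\infty)\to[0,2]$ is non-decreasing and that $\{x:0<g(x)<2\}$ has positive Lebesgue measure. Then*
$$E_\theta\|\hat\theta_\varepsilon-\theta\|^2<E_\theta\|\tilde\theta-\theta\|^2$$
*for every $\theta\in\mathbb R^n$, and in particular for every $\theta\in\Omega$.*

**Proof.** The function $k=(D_\varepsilon-2)_+\,g(\|u\|^2)$ satisfies the hypotheses of the Lemma, and $\hat\theta_\varepsilon=\tilde\theta-wu$. By (2),
$$\|\hat\theta_\varepsilon-\theta\|^2-\|\tilde\theta-\theta\|^2=wk-2w\langle y-\theta,u\rangle.$$
The risk of $\tilde\theta$ is finite, since $\|\tilde\theta\|\leq\|y\|$. So, by the Lemma, the difference $\Delta$ of the two risks satisfies
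$$\Delta\leq-E_\theta\Bigl[\frac{k\{2(D-2)-k\}}{\|u\|^2}\Bigr].\tag{4}$$
The integrand is non-negative, because $0\leq k\leq2(D-2)_+$.

For strict inequality, consider $B_{\{1,2,3\}}$, where $D=3$ and $u=c_1\delta_1+c_2\delta_2+c_3\delta_3$. By (1), it is enough that $0<k<2$ on a non-empty open set of $(c_1,c_2,c_3)\in(0,\infty)^3$. By monotonicity, $0<g<2$ on some interval $(\alpha,\beta)$, and $g>0$ on $(\alpha,\infty)$. If $\varepsilon=0$, take the set where $\alpha<\|u\|^2<\beta$. If $\varepsilon>0$, take the set where $c_1,c_2>\varepsilon>c_3$ and $\|u\|^2>\alpha$, on which $0<D_\varepsilon-2<1$. $\square$

**Remarks.** (1) The derivation of (4) applies to any bounded, non-negative, non-decreasing $g$.

(2) The corresponding bound in Amirdjanova and Woodroofe (2004, Eq. (11)) has numerator $(D_\varepsilon-2)_+^2\,g(2-g)$. This vanishes identically if, for example, $g(x)=\min\{2,x/(\ell-2)\}$ and $\varepsilon$ is large. Keeping $D$ in (4) gives strict inequality in such cases too.

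*Unknown $\sigma^2$.* Now let $y\sim\mathrm{Normal}(\theta,\sigma^2I_n)$, and let $S^2\sim\sigma^2\chi_r^2/r$ be independent of $y$, with $r\geq1$ known. Define
$$\hat\theta_\varepsilon=\tilde\theta^\circ+\Bigl[1-(D_\varepsilon-2)_+\frac{g(Z)}{Z}\Bigr]u,\qquad Z=\frac{\|u\|^2}{S^2}.\tag{5}$$
The factor $(D_\varepsilon-2)_+$ is squared in the original definition, but this is a misprint; see Remark 3. The original theorem also assumes that $g$ is absolutely continuous and that $g(x)/x$ is non-increasing. Neither condition is needed.

**Theorem 2.** *Let $3\leq\ell\leq m$ and $\varepsilon\geq0$. Suppose that $g:[0,\infty)\to[0,2r/(r+2)]$ is non-decreasing and that $\{x:0<g(x)<2r/(r+2)\}$ has positive Lebesgue measure. Then the estimator (5) has strictly smaller mean squared error than $\tilde\theta$ for every $\theta\in\mathbb R^n$ and $\sigma^2>0$.*

**Proof.** Dividing $y$, $\theta$, $S$ and $\varepsilon$ by $\sigma$ reduces the problem to $\sigma=1$. Put $k=(D_\varepsilon-2)_+\,g(Z)$ and $\kappa=(r+2)/r$. Given $S$, the estimator has the form (3) with the function $x\mapsto S^2g(x/S^2)$. So, by Remark 1, the risk difference satisfies
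$$\Delta\leq E_\theta\Bigl[\frac{S^4k^2-2(D-2)S^2k}{\|u\|^2}\Bigr].$$
Both terms are integrable, by independence and the Lemma applied to $1_{\{D\geq3\}}$.

For fixed $y$, $k$ is non-increasing in $S^2$. If $k_0=k_0(y)$ denotes its value at $S^2=\kappa$, then
$$E[S^2(S^2-\kappa)k^2\mid y]\leq k_0^2\,E[S^2(S^2-\kappa)]=0.$$
Consequently,
$$\Delta\leq-E_\theta\Bigl[\frac{S^2k\{2(D-2)-\kappa k\}}{\|u\|^2}\Bigr].$$
For fixed $S$, this integrand is $S^2/\kappa$ times the integrand of (4) for the function $x\mapsto\kappa g(x/S^2)$. That function satisfies the hypotheses of Theorem 1, whose proof shows that the conditional expectation given $S$ is positive. Hence $\Delta<0$. $\square$

**Remark.** (3) The original proof of Theorem 2 works with the first power of $(D_\varepsilon-2)_+$, as in (5). With the square the assertion would be false. Take $\Omega=[0,\infty)^6$, $\ell=6$, $\varepsilon=0$, $\theta=0$, $\sigma=1$ and $g\equiv1/\kappa$. Then $u=\tilde\theta$, $D$ is binomial$(6,\frac12)$, and $\|u\|^2\sim\chi^2_D$ given $D$. The risk difference would be $\kappa^{-1}E[(D-2)_+^2(D-4)]=33/(32\kappa)>0$.
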